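\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Cr}{\mathcal{C}}
\newcommand{\Po}{\mathcal{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}

\title{\textbf{Embedding Iterated Maps in Neural ODEs with Bounded States:\\ A Trade-off between Smoothness and Dimension}}
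\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Augmented neural ODEs can represent any continuous map exactly at one fixed time. We ask whether a single neural ODE with bounded states can represent all iterates of a non-invertible self-map $\Psi$ of a compact subset of $\R^n$, by returning $\Psi^k(x)$ at every time $k$. The answer depends on smoothness. Suppose that $\Psi$ is smooth and that a non-empty set of critical points lies in the interior of the closure of its forward images. If the output layer is $C^r$ and the vector field is $C^r$ uniformly in time, we prove that the dimension is at least $n+r$. Hence no dimension suffices for $r=\infty$. For $n\ge2$ the hypothesis holds on a non-empty $C^2$-open set of maps. For almost every logistic map we determine the order of the minimal dimension: it is at most $8$ for all $r\le\infty$ if there is an attracting cycle, and it grows linearly in $r$ otherwise. In contrast, every Lipschitz map is represented with all its iterates by an autonomous Lipschitz vector field in dimension $O(n)$ with linear layers. The obstruction rests on tangent spaces of compact sets and the Morse--Sard theorem.
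\end{abstract}

\section{Introduction}

A neural ordinary differential equation (neural ODE) sends an input $x\in\X\subset\R^n$ through an input layer $\lambda:\X\to\R^m$, solves
\begin{equation}\label{eq:ivp}
\frac{\mathrm dh}{\mathrm dt}=f(t,h(t)),\qquad h(0)=\lambda(x),
\end{equation}
and applies an output layer $\tilde\lambda:\R^m\to\R^n$ to the solution $h_{\lambda(x)}$ \citep{Chen2018}. The model has two uses. Evaluated at one time, it is an input-output map. Evaluated at successive times, it generates a time series
\begin{equation}\label{eq:node}
\Phi_k(x):=\tilde\lambda\big(h_{\lambda(x)}(k)\big),\qquad k\in\N_0 .
\end{equation}

\citet{KuehnKuntz} study exact representation, which they call embedding, and prove two universal results. Every continuous $\Psi:\X\to\R^n$ equals $\Phi_1$ for a neural ODE of dimension $2n$ (their Theorem~2.18). Every smooth diffeomorphism $\Psi$ of an open set satisfies $\Psi^k=\Phi_k$ for all $k$, for a neural ODE of dimension $2n+2$ with nonlinear layers (their Theorem~5.4). As their Remark~5.5 explains, the first theorem covers more maps, while the second captures the dynamics. This paper asks whether one can have both.

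\begin{definition}[Dynamic Embedding]\label{def:dyn}
Let $\X\subset\R^n$ be compact and $\Psi:\X\to\X$. The neural ODE \eqref{eq:ivp}--\eqref{eq:node} is a \emph{dynamic embedding} of $\Psi$ if the states $h_{\lambda(x)}(t)$, $x\in\X$, $t\ge0$, exist and form a bounded set, and $\Phi_k=\Psi^k$ on $\X$ for all $k\in\N_0$.
\end{definition}

A non-invertible map discards information at each step. A flow cannot do so, and has to keep this information in finitely many bounded hidden coordinates. We adapt the three guiding questions of \citet{KuehnKuntz} to this setting.
\begin{itemize}
\item[(Q1)] Which dimension is needed for the basic one-dimensional examples, the logistic maps?
\item[(Q2)] Do some maps fail to have a dynamic embedding, however large the dimension?
\item[(Q3)] In which regularity class and dimension is dynamic embedding universal?
\end{itemize}

\subsection*{Related Work}

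\paragraph{Expressivity of neural ODEs.}
The obstructions found by \citet{Dupont2019}, \citet{Zhang2020} and \citet{KuehnKuntz} concern one time step. They disappear once the phase space is sufficiently augmented and a linear output layer is allowed. \citet{Lu2026} gives an obstruction in every dimension for a different problem, the generation of time-reversed chaotic flows on an attracting set. We require no attraction.

\paragraph{Natural extensions.}
The inverse limit of an interval map is an attractor of a planar homeomorphism \citep{BargeMartin1990}, and \citet{Kato1998} treats maps of polyhedra. Realizations by diffeomorphisms are known for special maps, such as $4x(1-x)$ and maps of Markov type \citep{Misiurewicz1985,Holte1995}, and Lipschitz realizations are known for unimodal maps \citep{Bruin1999}. These results concern topological conjugacy, whereas we require a smooth or linear output layer. For local diffeomorphisms, a solenoid construction gives a smooth realization \citep{VianaYang2019}. The closest negative result that we know is the non-rigidity theorem of \citet{CLM2005}: the period-doubling attractor of a strongly dissipative H\'enon map is not smoothly conjugate to its one-dimensional model. It concerns conjugacies in the plane. We exclude smooth factor maps in all dimensions.

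\paragraph{Tools.}
Tangent spaces of closed sets go back to \citet{Glaeser1958}. Our constructions borrow the shear trick of \citet{Klee1955}, the checkpoints of reversible computation \citep{Bennett1989}, the coding of symbol sequences in Cantor sets \citep{Moore1990}, the combination of discrete codes with partitions of unity on subgrids \citep{YZ2020}, and the superposition of scales of \citet{Assouad1983}.

\subsection*{Our Contributions}

\paragraph{An obstruction in every dimension.}
Theorem~\ref{th:obstruction} answers (Q2). If a set of critical points lies in the interior of the closure of its forward images, a uniformly $C^r$ dynamic embedding needs dimension at least $n+r$. The input layer may be arbitrary, the output layer nonlinear, and the vector field time-dependent. For $n\ge2$ the hypothesis holds on an open set of maps (Theorem~\ref{th:open}).

\paragraph{The order of the dimension for logistic maps.}
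Theorem~\ref{th:logistic} answers (Q1) for almost every parameter. In the chaotic case the minimal dimension lies between $r+1$ and a constant multiple of $r$. A typical time series of such a map is not a smooth observation of a bounded solution of any smooth autonomous ODE.

\paragraph{Universal embedding for Lipschitz vector fields.}
Theorem~\ref{th:lipschitz} answers (Q3) in the Lipschitz class, with dimension $O(n)$ and linear layers. As in \citet{KuehnKuntz}, our positive results concern general vector fields and not a fixed finite parameterization.

\subsection*{Structure of the Paper}

Section~\ref{sec:overview} fixes the setting and states the results. Section~\ref{sec:obstruction} proves the obstruction. Section~\ref{sec:smooth} constructs differentiable embeddings and treats the logistic family. Section~\ref{sec:lipschitz} proves the universal Lipschitz theorem.

\section{Overview and Results}\label{sec:overview}

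Throughout, $\X\subset\R^n$ is non-empty and compact, and $\Psi(\X)\subset\X$. When we say that $\Psi$ is $C^r$, it comes with a compactly supported $C^r$ extension to $\R^n$. A point $c\in\X$ is \emph{critical} if $\det D\Psi(c)=0$. Spaces of $C^r$ maps carry the topology of locally uniform convergence of the derivatives up to order $r$. Vector fields are measurable in time, and solutions are understood in the sense of Carath\'eodory.

\begin{assumption}[Uniform $C^r$ Regularity]\label{ass:reg}
The output layer $\tilde\lambda$ is $C^r$, and the maps $f(t,\cdot)$, $t\ge0$, lie in a compact subset of $C^r(\R^m,\R^m)$. Nothing is assumed about $\lambda$.
\end{assumption}

The condition on $f$ holds for every autonomous $C^r$ vector field. It also holds for every network with $C^r$ activation functions and bounded time-dependent weights.

\begin{definition}[Minimal Dimensions]
A dynamic embedding is \emph{standard} if $f$ is autonomous and compactly supported, $\lambda(x)=(x,0)$, and $\tilde\lambda$ is the projection onto the first $n$ coordinates. For $1\le r\le\infty$, let $m_r(\Psi)$ be the least dimension of a dynamic embedding satisfying Assumption~\ref{ass:reg}. Let $M_r(\Psi)$ be the least dimension of a standard dynamic embedding with $f\in C^r$. The value is $\infty$ if no such embedding exists.
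\end{definition}

Clearly $m_r\le M_r$. Our lower bounds concern $m_r$, and our main upper bounds concern $M_r$. The next example shows why compactness is part of the problem.

\begin{example}
Let $\beta$ be smooth, with support in $(0,1)$ and integral one. The system
\[
x'=\sum_{k\ge0}\beta(\tau-k)\big(\Psi^{k+1}(y)-\Psi^k(y)\big),\qquad y'=0,\qquad \tau'=1,
\]
started at $(x_0,x_0,0)$, satisfies $x(k)=\Psi^k(x_0)$ for any $\Psi$. It merely tabulates the iterates along the unbounded coordinate $\tau$.
\end{example}

\subsection{Non-Embeddable Maps}

We write $\mathcal H^s$ for the $s$-dimensional Hausdorff measure.

\begin{definition}[Critical Recurrence]
Let $n-1<s\le n$. A $C^1$ map $\Psi$ is \emph{$s$-critically recurrent} if there is a non-empty set $\Cr$ of critical points such that
\[
\Po:=\overline{\textstyle\bigcup_{k\ge1}\Psi^k(\Cr)}
\]
satisfies $\mathcal H^s(\Po\cap U)>0$ for every open set $U$ that meets $\Cr$.
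\end{definition}

The main case is $\Cr\subset\operatorname{int}\Po$, in which we can take $s=n$.

\begin{theorem}[Smoothness Costs Dimension]\label{th:obstruction}
Let $r\in\N$, let $\Psi$ be $C^r$ and $s$-critically recurrent, and suppose that
\begin{equation}\label{eq:small}
m\le n-1+r(s-n+1).
\end{equation}
\begin{itemize}
\item[(a)] No dynamic embedding of $\Psi$ in dimension $m$ satisfies Assumption~\ref{ass:reg}.
\item[(b)] Let $\mathcal F\subset C^r(\R^m,\R^m)$ and $\mathcal L\subset C^r(\R^m,\R^n)$ be compact, and let $\B\subset\R^m$ be a ball. There is $K\in\N$ with the following property. If $f(t,\cdot)\in\mathcal F$ for all $t$, $\tilde\lambda\in\mathcal L$, and all states stay in $\B$ up to time $2K$, then $|\Phi_k(x)-\Psi^k(x)|>1/K$ for some $x\in\X$ and $k\le2K$.
\item[(c)] Suppose that the orbit closure of $x_0\in\X$ contains $\Cr$. Then there is no bounded solution $h:[0,\infty)\to\R^m$ of an autonomous $C^r$ vector field on $\R^m$ such that $\tilde\lambda(h(k))=\Psi^k(x_0)$ for some $\tilde\lambda\in C^r$ and all $k$.
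\end{itemize}
In particular, $m_r(\Psi)\ge n+r$ if $s=n$. If $\Psi$ is $C^\infty$, then $m_\infty(\Psi)=\infty$ for any $s\in(n-1,n]$.
\end{theorem}

Thus no neural ODE with smooth activation functions and bounded weights is a dynamic embedding of such a smooth map, whatever its size. The hypothesis can persist under all small perturbations.

\begin{theorem}[Robustness]\label{th:open}
For every $n\ge2$ there is a non-empty $C^2$-open set of self-maps of $[-3,3]^n$ all of which are $n$-critically recurrent. In particular, it contains polynomial maps with $m_\infty=\infty$.
\end{theorem}

\subsection{Embeddable Maps}

Critical points cause no difficulty if orbits do not return to them.

\begin{theorem}[Wandering Critical Points]\label{th:wandering}
Let $\Psi$ be $C^r$, $1\le r\le\infty$. Suppose that its critical points are covered by $p\ge0$ open sets, each of which is visited at most once by every orbit in $\X$. Then $M_r(\Psi)\le2(p+2)n+2$.
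\end{theorem}

For finite $r$, nonlinear and even discontinuous input layers can be removed.

\begin{theorem}[Linear Layers Suffice]\label{th:linear}
Let $r\in\N$ and let $\Psi$ be $C^r$. If $\Psi$ has an autonomous dynamic embedding in dimension $m$ satisfying Assumption~\ref{ass:reg}, then $M_r(\Psi)\le C_n(m+r)$, where $C_n$ depends only on $n$.
\end{theorem}

At the regularity of the Picard--Lindel\"of theorem there is no obstruction at all.

\begin{theorem}[Universal Dynamic Embedding]\label{th:lipschitz}
A map $\Psi:\X\to\X$ has a standard dynamic embedding with a Lipschitz vector field if and only if $\Psi$ is Lipschitz. In that case dimension $3000\,n$ suffices.
\end{theorem}

We have not optimized the constant. It does not depend on the Lipschitz constant of $\Psi$.

\subsection{The Logistic Family}

Let $\Psi_a(x)=ax(1-x)$ on $\X=[0,1]$, with $0<a\le4$.

\begin{theorem}[Dichotomy]\label{th:logistic}
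For Lebesgue almost every $a$, one of the following holds.
\begin{itemize}
\item[(a)] $\Psi_a$ has an attracting cycle, and $M_\infty(\Psi_a)\le8$.
\item[(b)] $\Psi_a$ has no attracting cycle, $m_\infty(\Psi_a)=\infty$, and there is $C_a$ such that
\[
r+1\le m_r(\Psi_a)\le M_r(\Psi_a)\le C_a\,r\qquad\text{for all }r\in\N .
\]
Moreover, for almost every $x_0$, the sequence $\Psi_a^k(x_0)$ is not of the form $\tilde\lambda(h(k))$ with $\tilde\lambda\in C^\infty$ and $h$ a bounded solution of an autonomous $C^\infty$ vector field on any $\R^m$.
\end{itemize}
Both cases occur for parameter sets of positive measure.
\end{theorem}

\begin{example}
The restriction to almost every parameter is necessary. The map $z\mapsto z^2$ has no critical point on the unit circle in $\R^2$, and $z\mapsto(1-\operatorname{Re}z)/2$ semi-conjugates it to $\Psi_4$. Theorem~\ref{th:wandering} therefore gives $m_\infty(\Psi_4)\le10$. So chaos alone is not the obstruction.
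\end{example}

\begin{example}
Chaos is not needed either. At the Feigenbaum parameter, take $\Cr=\{1/2\}$. Then $\Po$ is the period-doubling Cantor set, which has positive Hausdorff dimension \citep[Chapter~VI]{dMvS1993}. For every neighborhood $U$ of $1/2$, finitely many images of $\Po\cap U$ cover $\Po$, so $\Po\cap U$ has the same dimension as $\Po$. The map is thus $s$-critically recurrent for small $s>0$, and $m_\infty=\infty$.
\end{example}

\section{Recurrent Critical Points: An Obstruction in Every Dimension}\label{sec:obstruction}

The proof counts tangent directions of the set of states. Passing over a critical point hides one direction from the output layer, and the flow has to preserve that direction. By the Morse--Sard theorem, the output layer still sees $n$ directions over typical points. So the total number of directions has grown by one. Recurrence brings all of them back over the critical point, and the argument repeats.

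\subsection{Tangent Spaces of Compact Sets and the Morse--Sard Theorem}

\begin{theorem}[{\citealp[Theorem~3.4.3]{Federer1969}}]\label{th:sard}
Let $U\subset\R^d$ be open, $g\in C^r(U,\R^n)$ with $r\in\N$, and let $0\le\nu<d$ be an integer. Then $g(\{\operatorname{rank}Dg\le\nu\})$ is a null set for $\mathcal H^{\nu+(d-\nu)/r}$.
\end{theorem}

Fix $r\in\N$. For a compact set $\Lambda\subset\R^m$ and $y\in\Lambda$, define
\[
T_y\Lambda:=\bigcap\big\{\ker Dg(y):\ g\in C^r(\R^m,\R),\ g|_\Lambda=0\big\}.
\]

\begin{lemma}\label{lem:tangent}
Let $\Pi\in C^r(\R^m,\R^n)$.
\begin{itemize}
\item[(a)] The functions $\dim T_y\Lambda$ and $\dim(T_y\Lambda\cap\ker D\Pi(y))$ are upper semicontinuous on $\Lambda$.
\item[(b)] If a $C^r$ map $F$ sends $\Lambda$ into a compact set $\Lambda'$, then $DF(y)T_y\Lambda\subset T_{F(y)}\Lambda'$. If two $C^r$ maps agree on $\Lambda$, their derivatives at $y$ agree on $T_y\Lambda$.
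\item[(c)] Let $\Sigma=\{y\in\Lambda:D\Pi(y)T_y\Lambda\ne\R^n\}$. If $s>n-1$ satisfies \eqref{eq:small}, then $\mathcal H^s(\Pi(\Sigma))=0$.
\end{itemize}
\end{lemma}

\begin{proof}
Both spaces in (a) are common kernels of families of continuous covector fields, and linear independence is an open condition. For (b), note that $g\circ F$ vanishes on $\Lambda$ whenever $g$ vanishes on $\Lambda'$. For the second claim, apply the definition to the components of the difference.

For (c), let $\Sigma_d$ be the set of $y\in\Sigma$ with $\dim T_y\Lambda=d$. Given $y\in\Sigma_d$, choose $m-d$ functions that vanish on $\Lambda$ and have independent differentials at $y$. Near $y$, their common zero set is a $d$-dimensional $C^r$ submanifold $S$ that contains a neighborhood of $y$ in $\Lambda$. For $z\in\Lambda\cap S$ we have $T_z\Lambda\subset T_zS$, with equality if $z\in\Sigma_d$. Hence $\Pi|_S$ has rank at most $n-1$ on $\Sigma_d\cap S$.

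If $d\ge n$, Theorem~\ref{th:sard} gives $\mathcal H^s(\Pi(\Sigma_d\cap S))=0$, since $n-1+(d-n+1)/r\le s$ by \eqref{eq:small}. If $d<n$, then all of $\Pi(S)$ has Hausdorff dimension at most $n-1<s$. Countably many such $S$ cover each $\Sigma_d$.
\end{proof}

\begin{proposition}\label{prop:chain}
Under the hypotheses of Theorem~\ref{th:obstruction}, there do not exist compact sets $\Lambda_j\subset\R^m$ and maps $F_j\in C^r(\R^m,\R^m)$, $j\in\Z$, and $\Pi\in C^r(\R^m,\R^n)$, such that for all $j$
\begin{equation}\label{eq:chain}
F_j(\Lambda_j)\subset\Lambda_{j+1},\qquad \Cr\subset\Pi(\Lambda_j),\qquad
\det DF_j\ne0\ \text{ and }\ \Pi\circ F_j=\Psi\circ\Pi\ \text{ on }\Lambda_j .
\end{equation}
\end{proposition}

\begin{proof}
Suppose that they exist. The sets $\Lambda_j^d=\{y\in\Lambda_j:\dim T_y\Lambda_j\ge d\}$ are compact by Lemma~\ref{lem:tangent}(a). We show by induction on $d$ that
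\begin{equation}\label{eq:induction}
\Cr\subset\Pi(\Lambda_j^d)\qquad\text{for all }j\in\Z .
\end{equation}
This holds for $d=0$ and is impossible for $d=m+1$.

Assume \eqref{eq:induction} for $d$, fix $j$, and consider the compact set
\[
Z=\big\{z\in\Lambda_j:\ \dim\big(T_z\Lambda_j\cap\ker D\Pi(z)\big)\ge d-n+1\big\}.
\]
Let $c\in\Cr$ and $k\ge1$. Choose $y\in\Lambda^d_{j-k}$ with $\Pi(y)=c$, and put $F=F_{j-1}\circ\dots\circ F_{j-k}$ and $z=F(y)$. Since $DF(y)$ is invertible, $V=DF(y)T_y\Lambda_{j-k}$ has dimension at least $d$. We have $\Pi\circ F=\Psi^k\circ\Pi$ on $\Lambda_{j-k}$. Lemma~\ref{lem:tangent}(b) gives $V\subset T_z\Lambda_j$ and
\[
D\Pi(z)V=D\Psi^k(c)\,D\Pi(y)\,T_y\Lambda_{j-k}.
\]
The right-hand side has dimension at most $n-1$, because $c$ is critical. Hence $z\in Z$ and $\Psi^k(c)\in\Pi(Z)$. As $\Pi(Z)$ is closed, it contains $\Po$.

By Lemma~\ref{lem:tangent}(c), $\mathcal H^s$-almost every $x\in\Po$ is therefore the image of some $z\in Z$ with $D\Pi(z)T_z\Lambda_j=\R^n$. For such $z$,
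\[
\dim T_z\Lambda_j\ge(d-n+1)+n=d+1 .
\]
So the closed set $\Pi(\Lambda_j^{d+1})$ contains $\mathcal H^s$-almost all of $\Po$. By critical recurrence it meets every neighborhood of every point of $\Cr$, and hence contains $\Cr$.
\end{proof}

\subsection{Consequences for Neural ODEs}

\begin{proof}[Proof of Theorem~\ref{th:obstruction}]
For (c), cut off the vector field outside a ball containing the solution. Let every $F_j$ be its time-one map, let every $\Lambda_j$ be the closure of $\{h(k):k\ge0\}$, and let $\Pi=\tilde\lambda$. Then \eqref{eq:chain} holds, which contradicts Proposition~\ref{prop:chain}.

Part (a) follows from (b). To prove (b), we first note that
\begin{equation}\label{eq:image}
\Cr\subset\Psi^l(\X)\qquad\text{for all }l\ge0 .
\end{equation}
Indeed, $\Cr\subset\Po$, and $\Cr\subset\Psi^l(\X)$ implies $\Po\subset\Psi^{l+1}(\X)$.

Suppose that (b) fails for every $K$, and let $(f^K,\lambda^K,\tilde\lambda^K)$ be a counterexample for $K$. We multiply all vector fields by one smooth compactly supported function that equals one on $\B$. For $|j|<K$, let $\Lambda_j^K$ be the closure of the set of states at time $K+j$. Let $F_j^K$ be the solution map from time $K+j$ to time $K+j+1$.

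The derivatives of the vector fields up to order $r$ are uniformly bounded and equicontinuous. By the variational equations and Gronwall's inequality, the same holds for the maps $F_j^K$ on bounded sets. By Liouville's formula, $\det DF_j^K$ has a uniform positive lower bound. The Arzel\`a--Ascoli theorem, compactness of the Hausdorff metric and a diagonal argument give a subsequence along which
\[
F_j^K\to F_j\ \text{ and }\ \tilde\lambda^K\to\Pi\ \text{ in }C^r,\qquad \Lambda_j^K\to\Lambda_j\ \text{ in the Hausdorff metric},
\]
for every $j\in\Z$. Then $F_j(\Lambda_j)\subset\Lambda_{j+1}$ and $\det DF_j>0$. On $\Lambda_j^K$ we have
\[
|\tilde\lambda^K\circ F_j^K-\Psi\circ\tilde\lambda^K|\le(1+\operatorname{Lip}\Psi)/K .
\]
By \eqref{eq:image}, every point of $\Cr$ is within $1/K$ of $\tilde\lambda^K(\Lambda_j^K)$. So the limit satisfies \eqref{eq:chain}, which is again a contradiction.
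\end{proof}

\subsection{An Open Set of Non-Embeddable Maps}

We place a fold inside a region that is covered by its own images under two overlapping contractions. This covering mechanism is the blender of \citet{BonattiDiaz1996}.

\begin{proof}[Proof of Theorem~\ref{th:open}]
Write points as $(u,v)\in\R^{n-1}\times\R$. Let $\Q=[-1,1]^{n-1}$ and $\B=\Q\times[-1,1]$. For $i\in\{-1,0,1\}$, put $\Q_i=\frac i2e_1+\frac15\Q$ and $S_i=\Q_i\times[-2,2]$. These three boxes are disjoint. Choose a smooth map $\Psi_*:[-3,3]^n\to(-3,3)^n$ that is given near $S_i$ by
\[
\Psi_*(u,v)=(10u-5ie_1,\ g_i(v)),\qquad g_{\pm1}(v)=\tfrac34v\pm\tfrac13,\qquad g_0(v)=\tfrac14v^2 .
\]
Let $\Psi=\Psi_*+(\alpha,\beta)$, where the perturbation has sufficiently small $C^2$ norm $\eps$.

The images $\Psi_*(\B\cap S_1)=2\Q\times[-\frac5{12},\frac{13}{12}]$ and $\Psi_*(\B\cap S_{-1})=2\Q\times[-\frac{13}{12},\frac5{12}]$ contain the upper and the lower half of $\B$ in their interiors. Hence
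\begin{equation}\label{eq:cover}
\B\subset\Psi(\B\cap S_1)\cup\Psi(\B\cap S_{-1}).
\end{equation}

Let $\mathcal G$ be the set of $1$-Lipschitz functions $\gamma:\Q\to[-2,2]$. For $u'\in\Q$, the equation $10u-5ie_1+\alpha(u,\gamma(u))=u'$ has a unique solution $u\in\Q_i$, by the contraction principle. The solution is $\frac19$-Lipschitz in $u'$ and $O(\eps)$-Lipschitz in $\gamma$. So the part of $\Psi(S_i\cap\operatorname{graph}\gamma)$ over $\Q$ is the graph of
\[
\Gamma_i\gamma(u')=g_i(\gamma(u))+\beta(u,\gamma(u)).
\]
Since $|g_i|\le\frac{11}6$ and $|g_i'|\le1$ on $[-2,2]$, each $\Gamma_i$ maps $\mathcal G$ to itself. Since $g_{\pm1}'=\frac34$, the maps $\Gamma_{\pm1}$ contract the supremum distance by the factor $\frac45$.

On $S_0$ we have $\det D\Psi_*=10^{n-1}v/2$. The set $\Cr$ of critical points of $\Psi$ in $S_0$ is therefore the graph of a $C^1$-small function on $\Q_0$. It lies in $\operatorname{int}\B$. Extending that function to an element of $\mathcal G$ and applying $\Gamma_0$, we find $\gamma_0\in\mathcal G$ whose graph lies in $\Psi(\Cr)$.

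Let $x\in\B$ and $k\ge1$. By \eqref{eq:cover} there are $x'\in\B$ and signs $i_0,\dots,i_{k-1}$ with $\Psi^j(x')\in\B\cap S_{i_j}$ and $\Psi^k(x')=x$. Put $\Gamma=\Gamma_{i_{k-1}}\cdots\Gamma_{i_0}$, and let $\gamma$ be the constant function whose graph contains $x'$. Then $x$ lies on the graph of $\Gamma\gamma$. It is thus within $4(4/5)^k$ of the graph of $\Gamma\gamma_0$, which lies in $\Psi^{k+1}(\Cr)$. Hence $\B\subset\Po$ and $\Cr\subset\operatorname{int}\Po$.
\end{proof}

\section{Reversible Models and Differentiable Embeddings}\label{sec:smooth}

\subsection{From Reversible Models to Flows}

In the next definition and lemma, ``regular'' means either Lipschitz or $C^r$ with $1\le r\le\infty$.

\begin{definition}[Reversible Model]
A \emph{reversible model} of $\Psi$ in dimension $N$ consists of a bounded set $\K\subset\R^N$ and regular maps $G,H:\R^N\to\R^N$ and $\Pi:\R^N\to\R^n$ such that
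\[
G(\K)\subset\K,\qquad\Pi(\K)=\X,\qquad H\circ G=\mathrm{id}\ \text{ and }\ \Pi\circ G=\Psi\circ\Pi\ \text{ on }\K .
\]
A \emph{section} is a regular map $\iota:\R^n\to\R^N$ with $\iota(\X)\subset\K$ and $\Pi\circ\iota=\mathrm{id}$ on $\X$.
\end{definition}

\begin{lemma}\label{lem:flow}
A reversible model in dimension $N$ yields a dynamic embedding in dimension $2N+2$ with a regular autonomous vector field and a regular output layer. It is standard if $\Pi$ is the projection onto the first $n$ coordinates and $\X\times\{0\}\subset\K$. Any model with a section yields a standard dynamic embedding with a regular vector field in dimension $2(N+n)+2$.
\end{lemma}

\begin{proof}
The equation $w'=2\pi\mathrm i(w+1)$ in $\mathbb C$ has the periodic solution $w(t)=e^{2\pi\mathrm it}-1$. Choose smooth $\beta_1,\beta_2,\beta_3:\mathbb C\to\R$ such that, on $[0,1]$, the function $\beta_j(w(t))$ has support in $(\frac{j-1}3,\frac j3)$ and integral one. Couple this equation to
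\[
y'=-\beta_2(w)H(z)+\tfrac\pi2\beta_3(w)z,\qquad z'=\beta_1(w)G(y)-\tfrac\pi2\beta_3(w)y .
\]
For $y\in\K$ and $w(0)=0$, the three thirds of the unit time interval act by
\[
(y,0)\mapsto(y,G(y))\mapsto(0,G(y))\mapsto(G(y),0).
\]
These trajectories are uniformly bounded, so the vector field can be cut off outside a ball. Let $\tilde\lambda(y,z,w)=\Pi(y)$, and let $\lambda(x)=(y,0,0)$ for any $y\in\K$ with $\Pi(y)=x$. This proves the first two claims.

Given a section, the map $J(y)=(\Pi(y),y-\iota(\Pi(y)))$ has the left inverse $J^-(x,z)=z+\iota(x)$, and $J(\iota(x))=(x,0)$ for $x\in\X$. Apply the second claim to the set $J(\K)$ and the maps $J\circ G\circ J^-$ and $J\circ H\circ J^-$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:wandering}]
Let $U_1,\dots,U_p$ be the open sets. Choose smooth functions $0\le\chi_j\le1$ supported in $U_j$, such that near each critical point some $\chi_j$ equals one. For $0<\eps\le\frac12$, define on $\R^{(p+2)n}$
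\[
G\big(x,(z_j)_j,w\big)=\big(\Psi(x),\ (z_j+\chi_j(x)x)_j,\ x+\eps w\big),\qquad \K=\bigcup_{k\ge0}G^k(\X\times\{0\}).
\]
Let $\varrho=\max_\X|x|$. On $\K$ we have $|w|\le2\varrho$. Since $U_j$ is visited at most once, we also have $|z_j|\le\varrho$, and $z_j=0$ whenever $x\in U_j$.

Cover $\X$ by finitely many open sets $V_i$, on each of which either $\Psi$ has a globally defined $C^r$ left inverse or some $\chi_j$ equals one. In both cases there is a $C^r$ map $g_i$ with $g_i(G(y))=x$ for all $y=(x,z,w)\in\K$ with $x\in V_i$. Take smooth functions $\rho_i$ with compact support in $V_i$ whose sum is one near $\X$. These choices do not depend on $\eps$.

The last component $\hat w$ of $G(y)$ is within $2\eps\varrho$ of $x$. For small $\eps$ it follows that
\[
x=\sum_i\rho_i(\hat w)\,g_i(G(y))\qquad\text{for all }y\in\K .
\]
From $x$ and $G(y)$ we recover $z$ and $w$ smoothly. This defines $H$, and Lemma~\ref{lem:flow} applies.
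\end{proof}

\subsection{Replacing the Layers by Linear Ones}

Fix a smooth function $\phi:\R\to\R$ that equals $j$ on $[j,j+\frac12]$ for every $j\in\Z$. The next lemma shows that a bounded autonomous system can switch between finitely many maps on any schedule, and can add rapidly decaying corrections.

\begin{lemma}[Clock]\label{lem:clock}
Let $r\in\N$. Let $y_k:\X\to\R^N$, $k\ge0$, be uniformly bounded, and let $y_0$ extend to a $C^r$ map. Let $A_k=(G_k,H_k,\Pi_k)$ be $C^r$ maps on $\R^N$ with
\[
G_k\circ y_k=y_{k+1},\qquad H_{k+1}\circ y_{k+1}=y_k,\qquad\Pi_k\circ y_k=\Psi^k .
\]
Suppose that $A_k=A^{(\omega_k)}+Z_k$, where $A^{(0)},\dots,A^{(p)}$ are fixed $C^r$ maps and the $C^r$ norm of $Z_k$ on each ball is $O(4^{-rk})$. Then $\Psi$ has a reversible $C^r$ model with a section in dimension $N+3$.
\end{lemma}

\begin{proof}
We may assume $p\ge1$. Put $b=2p+1$ and define $c_k=(\sigma_k^+,\sigma_k^-,2^{-k})$ by
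\[
\sigma_k^+=\sum_{j\ge0}\omega_{k+j}b^{-j},\qquad\sigma_k^-=\sum_{0\le j<k}\omega_{k-1-j}b^{-j}.
\]
Then $\sigma_{k+1}^+=b(\sigma_k^+-\omega_k)$, $\sigma_{k+1}^-=\omega_k+\sigma_k^-/b$, and $\omega_k=\phi(\sigma_k^+)=\phi(\sigma_{k+1}^-)$. So $c_k$ and $c_{k+1}$ are obtained from each other by smooth maps that do not depend on $k$.

Let $L_0,\dots,L_p$ be the Lagrange polynomials for the nodes $0,\dots,p$. Let $\beta$ be smooth, with support in $(\frac12,2)$ and $\beta(1)=1$. The series
\[
A(\sigma^+,\sigma^-,\tau,y)=\sum_{i=0}^pL_i(\phi(\sigma^+))A^{(i)}(y)+\sum_{k\ge0}\beta(2^k\tau)Z_k(y)
\]
converges in $C^r$ on bounded sets, and $A(c_k,\cdot)=A_k$. Together with the clock maps, its three components give a reversible model on $\K=\{(c_k,y_k(x)):k\ge0,\ x\in\X\}$. The section is $(c_0,y_0)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:linear}]
During the time interval $[2^l,2^{l+1})$ we run the given system from points of a very fine grid near $x$, and correct the resulting error exactly.

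Cut off the given vector field outside a large ball, and let $F$ be its time-one map. It is a $C^r$ diffeomorphism that equals the identity outside a ball, and $\tilde\lambda\circ F^k\circ\lambda=\Psi^k$. The set $\lambda(\X)$ is bounded. By the chain rule there is $C_1$ such that the derivatives of orders $1,\dots,r$ of $F^k$ and $\Psi^k$ are bounded by $C_1^k$ for all $k\ge1$. Two large constants $Q$ and $R$ are chosen below, in this order.

\emph{Step 1: grid data.} Choose a smooth function $\rho$ supported in $(-\frac34,\frac34)^n$ with $\sum_{p\in\Z^n}\rho(\cdot-p)=1$. Choose a smooth function $\chi$ supported in $(-1,1)^n$ that equals one on $[-\frac34,\frac34]^n$.

Fix $l\ge1$ and put $\delta=Q^{-2^l}$. Let $P$ be the set of $p\in\Z^n$ for which $\delta(p+[-1,1]^n)$ meets $\X$, and choose a point $x_p$ in this intersection. Since $|P|=O(\delta^{-n})$, there are labels $e_p\in[0,1]^{n(r+1)}$ at mutual distance at least $\eta=c\,\delta^{1/(r+1)}$. Here $c>0$ is independent of $l$ and $Q$. With $\xi_p=x/\delta-p$, define for $b\in\{0,1\}^n$
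\[
V_{l,b}(x)=\sum_{p\in P,\ p\equiv b\ (\mathrm{mod}\ 2)}\chi(\xi_p)\,\Big(\lambda\big(\Psi^{2^l}(x_p)\big),\ e_p,\ \xi_p,\ \rho(\xi_p)\Big).
\]
The summands have disjoint supports. So $V_l=(V_{l,b})_b$ is smooth and bounded uniformly in $l$, and its $C^r$ norm is $O(\delta^{-r})$. We call its target space a \emph{register}, with coordinates $(z_b,e_b,\xi_b,\varrho_b)_b$. Let $\hat F$ be the diffeomorphism of the register that applies $F$ to each $z_b$.

\emph{Step 2: exact output.} Let $\beta$ be smooth and supported in the ball of radius $\frac12$, with $\beta(0)=1$. For $2^l\le k<2^{l+1}$, put
\begin{gather*}
q_k(e,\xi)=\chi(\xi)\sum_{p\in P}\beta\Big(\frac{e-e_p}\eta\Big)\Big[\Psi^k\big(\delta(p+\xi)\big)-\Psi^k(x_p)\Big],\\
\Pi_k=\sum_b\varrho_b\,\big(\tilde\lambda(z_b)+q_k(e_b,\xi_b)\big).
\end{gather*}
Evaluate $\Pi_k$ at $\hat F^{k-2^l}(V_l(x))$ with $x\in\X$. If $\varrho_b\ne0$, then exactly one $p$ contributes to $V_{l,b}(x)$, and $\chi(\xi_p)=1$. In that case $\tilde\lambda(z_b)=\Psi^k(x_p)$ and $q_k(e_b,\xi_b)=\Psi^k(x)-\Psi^k(x_p)$. Since $\sum_b\varrho_b=1$, the value is exactly $\Psi^k(x)$. Moreover, as $2^l>k/2$,
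\[
\|q_k\|_{C^r}=O\big(\eta^{-r}\delta\,C_1^k\big)=O\big(C_1^k\,Q^{-k/(2r+2)}\big).
\]
Fix $Q$ so large that this is $O(4^{-rk})$.

\emph{Step 3: loading and erasing.} For $2^{l-1}\le k<2^{l+2}$, define
\[
W_{l,k}=\begin{cases}
R^{k-2^l}\,V_l,&k\le2^l,\\
\hat F^{k-2^l}\circ V_l,&2^l\le k\le2^{l+1},\\
R^{2^{l+1}-k}\,\hat F^{2^l}\circ V_l,&k\ge2^{l+1}.
\end{cases}
\]
Let $y_k(x)$ consist of $x$ and three registers. Register number $l\bmod3$ holds $W_{l,k}(x)$ for $2^{l-1}\le k<2^{l+2}$, and each register is zero before its first use. These states are uniformly bounded.

From time $k$ to time $k+1$, a register in use is multiplied by $R^{\pm1}$ or mapped by $\hat F$. The only exception is its handover from $l$ to $l+3$ at $k+1=2^{l+2}$. There we add
\[
W_{l+3,k+1}(x)-W_{l,k}(x),
\]
which is a function of the stored coordinate $x$. Its $C^r$ norm is at most $C_2^kR^{-k/4}$, with $C_2$ independent of $k$ and $R$. Fix $R$ so large that this is $O(4^{-rk})$. The inverse steps have the same form.

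The first use of each register also adds a smooth function of $x$, and for $k\le1$ the output is computed from $x$ directly. We include these finitely many cases among the fixed maps. Lemma~\ref{lem:clock} now applies with $N=n+3\cdot2^n(m+n(r+2)+1)$, and Lemma~\ref{lem:flow} finishes the proof.
\end{proof}

\subsection{Application to the Logistic Family}

We use the following known facts.

\begin{theorem}[Typical Logistic Maps]\label{th:typical}
For almost every $a\in(0,4]$, one of the following holds.
\begin{itemize}
\item[(R)] The orbit of $1/2$ converges to an attracting cycle.
\item[(S)] There is no attracting cycle. There is a finite union of intervals $\mathcal A$ with $1/2\in\operatorname{int}\mathcal A$, such that the orbit of $1/2$ and the orbit of almost every point accumulate on all of $\mathcal A$. There are $C>0$ and $\theta\in(0,1)$ such that every interval on which $\Psi_a^k$ is monotone has length at most $C\theta^k$.
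\end{itemize}
Both cases occur with positive measure.
\end{theorem}

\citet{Lyubich2002} proved that almost every map without an attracting cycle has an absolutely continuous invariant measure. Its support is $\mathcal A$, and \citet{AM2005b} proved that the critical orbit is almost always equidistributed for it. Almost every such map satisfies the Collet--Eckmann condition \citep{AM2005a}, which implies the bound on intervals of monotonicity \citep{Nowicki1988}. Case (R) includes $1<a<3$, and the positive measure of case (S) comes from \citet{Jakobson1981}.

\begin{proof}[Proof of Theorem~\ref{th:logistic}]
In case (R), discard the countably many parameters for which $1/2$ is periodic. Convergence to the cycle is uniform near $1/2$, and $1/2$ is not on the cycle. So a small neighborhood of $1/2$ is disjoint from all its forward images. Theorem~\ref{th:wandering} with $n=p=1$ gives $M_\infty\le8$.

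In case (S), the map is $1$-critically recurrent with $\Cr=\{1/2\}$. All negative statements follow from Theorem~\ref{th:obstruction}. It remains to prove the upper bound.

Let $\omega_j(x)=0$ if $\Psi_a^j(x)\le\frac12$, and $\omega_j(x)=1$ otherwise. Put $N=\lceil(r+1)\ln4/\ln(1/\theta)\rceil$, and define $u:\X\to\R^N$ by
\[
u_i(x)=\sum_{j\ge0}4^{-j}\omega_{i+jN}(x),\qquad 0\le i<N .
\]
Points that share their first $k$ symbols lie in an interval on which $\Psi_a^k$ is monotone. So distinct points $x,x'$ have a first differing symbol, say with index $k$, and
\[
|x-x'|\le C\theta^k\le C\,4^{-(r+1)k/N},\qquad |u(x)-u(x')|\ge\tfrac23\,4^{-k/N}.
\]
Hence $|x-x'|\le C'|u(x)-u(x')|^{r+1}$. The function $u(x)\mapsto x$ extends to the closure of $u(\X)$ with the same estimate. With all derivatives of orders $1,\dots,r$ prescribed to be zero, it satisfies the hypotheses of the extension theorem of \citet{Whitney1934}. We obtain $\Pi\in C^r(\R^N,\R)$ with $\Pi(u(x))=x$.

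On $\K=u(\X)\times[0,\frac43]$, consider
\begin{align*}
G(u,v)&=\big(u_1,\dots,u_{N-1},\ 4(u_0-\phi(u_0)),\ \phi(u_0)+v/4\big),\\
H(u,v)&=\big(\phi(v)+u_{N-1}/4,\ u_0,\dots,u_{N-2},\ 4(v-\phi(v))\big).
\end{align*}
The first $N$ components of $G(u(x),v)$ equal $u(\Psi_a(x))$, and $H\circ G=\mathrm{id}$ on $\K$. This is a reversible $C^r$ model in dimension $N+1$. Lemma~\ref{lem:flow} gives an autonomous dynamic embedding in dimension $2N+4$, and Theorem~\ref{th:linear} gives $M_r\le C_ar$.
\end{proof}

\section{Universal Embedding with Lipschitz Vector Fields}\label{sec:lipschitz}

A standard embedding with a Lipschitz vector field makes $\Psi=\Phi_1$ Lipschitz. To prove Theorem~\ref{th:lipschitz}, it remains to construct a reversible Lipschitz model with a section. Its state stores checkpoints $\Psi^t(x)$ on all dyadic time scales. A checkpoint fades out while a coarser one still determines it.

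\subsection{Checkpoints}

Models are preserved by affine changes of the variable $x$, so we may assume $\X\subset[0,1]^n$. We use the maximum norm on $\R^n$. Let $L\ge1$ be a Lipschitz constant of $\Psi$, and let $R\ge L^8$ be large. For $\omega\ge1$, define the helix
\[
E_\omega(x)=(x,e^{\mathrm i\omega x_1},\dots,e^{\mathrm i\omega x_n})\in\R^n\times\mathbb C^n .
\]
With $\delta=|x-x'|\le1$, it satisfies, again in the maximum norm,
\begin{equation}\label{eq:helix}
\max\big\{\delta,\ \tfrac12\min(\omega\delta,\omega^{-1})\big\}\le|E_\omega(x)-E_\omega(x')|\le2\min(\omega\delta,1).
\end{equation}
For the second lower bound, use an exponential coordinate if $\omega\delta\le1$ and a linear one otherwise.

A \emph{checkpoint} is a pair $(\ell,t)$, where the \emph{length} $\ell\ge1$ is a power of two, $t$ is a multiple of $\ell$, and $t\ge32\ell$. It is a \emph{root} if $t<64\ell$. Otherwise its \emph{parent} is the checkpoint $(2\ell,t')$ with $t'\in\{t-\ell,t\}$. Each checkpoint has at most two children. At time $k$, the \emph{depth} and the \emph{content} of $(\ell,t)$ are
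\[
d_k(\ell,t)=\max\{\ell,\ |k-t|-8\ell\}\qquad\text{and}\qquad R^{-d_k(\ell,t)}\,E_{R^{3\ell}}\big(\Psi^t(x)\big).
\]
We have
\begin{equation}\label{eq:depth}
d_k(\ell,t)\ge\max\{\ell,\ |k-t|/9\}.
\end{equation}
So there are $O(D)$ checkpoints of depth at most $D$, uniformly in $k$.

Color the non-roots by $(\log_2\ell\bmod5,\ t/\ell\bmod64)$. Color the roots, with separate colors, by $(\log_2\ell\bmod5,\ t/\ell)$. There are $320+160=480$ colors. Let
\[
y_k(x)\in\R^{n+480\cdot3n}=\R^{1441n}
\]
consist of the block $R^{-k/4}x$ and, for each color, the sum of the contents of that color. These vectors are uniformly bounded. We measure them by the sum of the norms of their $481$ blocks.

For $x,x'\in\X$, put $\delta_t=|\Psi^t(x)-\Psi^t(x')|$. Let $\Delta(\ell,t)$ be the norm of the difference of the two contents of $(\ell,t)$ at time $k$, and let
\[
S_k(x,x')=R^{-k/4}\delta_0+\sum_{(\ell,t)}\Delta(\ell,t).
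\]
Since $\delta_t\le R^{t/8}\delta_0$ and $\ell\le t/32$, the upper bound in \eqref{eq:helix} gives
\begin{equation}\label{eq:crude}
\Delta(\ell,t)\le2R^{-|k-t|+11\ell}\,\delta_t\le2R^{-|k-t|+t/2}\,\delta_0 .
\end{equation}

\begin{lemma}[No Cancellation]\label{lem:cancel}
If $R$ is large enough, then $\frac12S_k(x,x')\le|y_k(x)-y_k(x')|\le S_k(x,x')$ for all $k,x,x'$.
\end{lemma}

\begin{proof}
The upper bound is the triangle inequality. For the lower bound, write $S=S_k(x,x')$. We discard checkpoints whose values $\Delta$ sum to $O(S/R)$, with an absolute constant, so that the remaining ones have distinct colors. This gives $|y_k(x)-y_k(x')|\ge S-O(S/R)$.

\emph{Roots.} There is at most one root for each $t\ge32$. If $t\le k/4$ or $t\ge4k$, then \eqref{eq:crude} gives $\Delta(\ell,t)\le2R^{-t/8}R^{-k/4}\delta_0$. We discard these roots. The others satisfy $k/256<\ell<k/8$. They have at most five consecutive lengths, and hence distinct colors.

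\emph{Inactive non-roots.} Call a non-root \emph{active} if $|k-t|<17\ell$ and $\delta_t>R^{-11\ell}$. Consider an inactive one, with depth $d$ and value $\Delta$. Let $d'$ and $\Delta'$ be those of its parent. Then $d'\le\max\{2\ell,|k-t|-15\ell\}$ and $\delta_{t'}\ge R^{-\ell}\delta_t$. By \eqref{eq:helix},
\[
\Delta\le2R^{-d}\min\big(R^{3\ell}\delta_t,1\big),\qquad\Delta'\ge\tfrac12R^{-d'}\min\big(R^{5\ell}\delta_t,R^{-6\ell}\big).
\]
If $|k-t|\ge17\ell$, then $d'\le d-7\ell$, and the second minimum is at least $R^{-6\ell}$ times the first. Otherwise $\delta_t\le R^{-11\ell}$ and $d'\le d+\ell$, and the second minimum is $R^{2\ell}$ times the first. In both cases $\Delta\le4\Delta'/R$. So the inactive non-roots contribute at most $8S/R$, and we discard them.

\emph{Active non-roots.} There are at most $34$ of each length. Their depths lie in $[\ell,9\ell]$, so $R^{-20\ell}\le\Delta\le2R^{-\ell}$. If there are any, let $\ell_0$ be the least active length. Then $S\ge R^{-20\ell_0}$. Those with $\ell\ge32\ell_0$ contribute at most $136R^{-32\ell_0}\le136S/R$, and we discard them. The others have at most five consecutive lengths, and hence distinct colors.
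\end{proof}

From now on $R$ is fixed. The symbols $\lesssim$ and $\asymp$ hide constants that are independent of points and times. We have
\begin{equation}\label{eq:three}
S_{k+1}\asymp S_k,\qquad\delta_k\lesssim S_k,\qquad S_0\lesssim\delta_0 .
\end{equation}
The first relation holds because depths change by at most one per step. The second follows from the checkpoint $(1,k)$ if $k\ge32$, and from the term $R^{-k/4}\delta_0$ otherwise. The third follows by summing \eqref{eq:crude}, as there are at most $t$ checkpoints for each $t$.

\subsection{Comparison of Different Times}

Let $\eps_j(k)$ be the binary digits of $k$, and define the clock
\[
\tau_k=\Big(\frac1{k+1},\ \sum_{j\ge0}\eps_j(k)3^{-j}\Big)\in\R^2 .
\]

\begin{lemma}\label{lem:times}
For $k<l$ and $x'\in\X$,
\[
|\tau_{k+1}-\tau_{l+1}|\asymp|\tau_k-\tau_l|\qquad\text{and}\qquad\big|y_l(x')-y_k\big(\Psi^{l-k}(x')\big)\big|\lesssim|\tau_k-\tau_l| .
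\]
\end{lemma}

\begin{proof}
Let $2^\nu$ be the largest power of two dividing $l-k$. The binary digits of $k$ and $l$ first differ at position $\nu$, so
\[
|\tau_k-\tau_l|\asymp\frac{l-k}{(k+1)(l+1)}+3^{-\nu}.
\]
This proves the first claim. It also gives $|\tau_k-\tau_l|\gtrsim u^{-2}$ for $u=\min(k+1,2^\nu)$.

Consider the pairs $(\ell,t)$ with $\ell\le u/256$ a power of two, $t\in\ell\Z$, and $|t-k|\le u/2$. They satisfy $t\ge u/2-1\ge64\ell$, so they are non-root checkpoints. The number $l-k$ is a multiple of $64\ell$. Adding it to $t$ maps them bijectively onto the checkpoints with $\ell\le u/256$ and $|t-l|\le u/2$, and preserves colors. Corresponding checkpoints have equal contents in $y_k(\Psi^{l-k}(x'))$ and in $y_l(x')$.

By \eqref{eq:depth}, all other checkpoints in either vector have depth at least $u/256$. Their total contribution is $\lesssim uR^{-u/256}\lesssim u^{-2}$. The first blocks contribute at most $2R^{-k/4}\lesssim u^{-2}$.
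\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lipschitz}]
Put $Y_k(x)=(\tau_k,y_k(x))$ and $\K=\{Y_k(x):k\ge0,\ x\in\X\}$. By Lemmas~\ref{lem:cancel} and~\ref{lem:times}, for $k\le l$,
\[
|Y_k(x)-Y_l(x')|\asymp|\tau_k-\tau_l|+S_k\big(x,\Psi^{l-k}(x')\big).
\]
By \eqref{eq:three} and Lemma~\ref{lem:times}, the right-hand side changes by a bounded factor when $(k,l)$ is replaced by $(k+1,l+1)$. It is also at least a constant multiple of $|\Psi^k(x)-\Psi^l(x')|$. Therefore
\[
G(Y_k(x))=Y_{k+1}(x),\qquad H(Y_{k+1}(x))=Y_k(x),\qquad\Pi(Y_k(x))=\Psi^k(x)
\]
are well-defined Lipschitz maps. The map $\iota=Y_0$ is Lipschitz by \eqref{eq:three}. Extending each coordinate to a Lipschitz function on the whole space \citep{McShane1934} gives a reversible model with a section in dimension $1441n+2$. Lemma~\ref{lem:flow} yields a standard dynamic embedding in dimension $2884n+6\le3000n$.
\end{proof}

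\section{Conclusion and Outlook}

For a single time step, augmentation and a linear output layer remove every obstruction to embedding. For time series with bounded states, this remains true for Lipschitz maps and vector fields, and it fails for smooth ones. Critical recurrence forces the dimension to grow at least linearly with the number of derivatives, whatever the input layer and even with uniformly regular time dependence. For almost every chaotic logistic map, linear growth is the correct order.

Three questions remain open. We do not know whether $M_r(\Psi)$ is finite for every smooth $\Psi$ and every finite $r$. We have not determined the asymptotic value of $m_r(\Psi_a)/r$. Finally, Theorem~\ref{th:obstruction}(b) comes from compactness and gives no rate. It would be useful to know how fast the derivatives of a learned model must grow with the accuracy and the time horizon.

\end{document}
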